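# Diagonal Circulant Neural Networks Need Only Square-Root Depth in the Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to logarithmic factors, the depth that a diagonal circulant neural network (DCNN) needs to approximate a low-rank ReLU layer. Araujo et al. proved that a ReLU network of width $n$ and total rank $k$ is uniformly approximated by a DCNN of width $n$ and depth $9k$, provided $n$ is a power of two. We obtain depth $O(\sqrt{Lk\beta}\,\log^2 n)$ for networks with $L$ layers of rank at most $n/8$, where $\beta$ is logarithmic in the width, the inverse accuracy and the norms involved. The width is arbitrary and is not increased, and the approximation is still uniform. For one normalized layer and accuracy $\epsilon$, the optimal worst-case depth is $\min\{k,\sqrt{k\log(1/\epsilon)}\}$, up to powers of $\log n$. We also show that matrix factorizations cannot reach this depth, and that some restriction on the rank is necessary.

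## 1 Introduction

Structured weight matrices are a standard way to reduce the size of a neural network. In a DCNN, each weight matrix is a diagonal matrix times a circulant one, so a layer of width $n$ has $O(n)$ parameters. At a given width, the size of the model is then governed by its depth.

Araujo, Negrevergne, Chevaleyre and Atif [1] related this depth to rank. Their main theorem approximates a ReLU network of total rank $k$ by a DCNN of the same width and of depth at most $9k$, when the width is a power of two. A rank-$k$ matrix has on the order of $nk$ degrees of freedom, so one might expect that only the constant can be improved. This leads to two questions:

**Q1** *Must the depth grow linearly with the rank?*

**Q2** *What is the smallest sufficient depth for a given rank and accuracy?*

The answer to **Q1** is negative. At any accuracy that is inverse polynomial in $n$, a normalized layer of rank $k\le n/8$ needs only $\sqrt k\cdot\mathrm{polylog}(n)$ diagonal circulant layers. The construction uses the non-linearities to compute the matrix-vector product itself.

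For **Q2**, we prove a lower bound that matches the construction within a factor $O(\log^3 n)$, for all such ranks and all accuracies below a fixed constant.

**Outline of the paper:** Section 2 discusses earlier work, and Section 3 collects the linear algebra. Section 4 states the main theorem and the lower bounds. Section 5 builds the fast matrix-vector product, and Section 6 concludes. The proofs for Sections 3 and 4 are in the supplemental material.

## 2 Related Work

**Comparison with factorization bounds.** The theorem of [1] factors each weight matrix, following Huhtanen and Perämäki [2], and uses large biases to keep the intermediate ReLUs linear. We know of no later published improvement of its rank dependence. Factorizations of linear length have also been obtained for unitary matrices with unitary diagonal and circulant factors [3], and for diagonal plus low-rank layers [4]. Theorem 2(b) shows that even an optimal diagonal-circulant factorization has length linear in the rank. Our bound therefore improves on every bound that this method can give.

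**Comparison with bit extraction.** Storing many digits in one weight goes back to Bartlett et al. [5] and underlies the approximation rates of Yarotsky [6]. Vardi et al. [7] pack activations into one number to simulate wide networks by narrow ones. Their simulation has $\tilde O(n^2L^2)$ parameters and is accurate with high probability over the input. Lu et al. [8] obtain uniform guarantees by taking medians of shifted networks, at a cost exponential in the input dimension. We need a uniform guarantee with no neuron beyond the input dimension, and most of our work goes into meeting these two requirements together.

**Other techniques.** Multiplying packed integers is the classical Kronecker substitution, and protecting a matrix product by encoding the matrix is due to Huang and Abraham [9]. Lemma 2 adapts the expander codes of Sipser and Spielman [10], with median updates as in sparse recovery [11]. The distribution of copies in Lemma 5 follows the idea of Alon et al. [12]. We also use folding [13], Beneš routing [14], and a level-set argument of Hanin and Sellke [15].

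## 3 Background on circulant matrices and two decompositions

Throughout, $n\ge2$, logarithms are in base 2, and $\|\cdot\|$ is the Euclidean or operator norm. A matrix $C\in\mathbb C^{n\times n}$ is *circulant* if $C_{ij}$ depends only on $i-j$ modulo $n$. A *DC matrix* is a product $DC$ with $D$ diagonal and $C$ circulant. Let $\mathcal P_m$ be the closure of the set of products of $m$ DC matrices.

In this notation, [2] shows that $\mathcal P_n$ contains every matrix, and [1] shows that $\mathcal P_{2k+1}$ contains every matrix of rank $k$ when $k$ divides $n$. We need two elementary complements. A *pair matrix* is a matrix that is block diagonal, with blocks of size at most two, after a reordering of the coordinates.

**Proposition 1.** *For every $n$:*

*(a) each matrix of rank $k$ belongs to $\mathcal P_{2k+1}$;*

*(b) each pair matrix belongs to $\mathcal P_m$ with $m=O(\log n)$.*

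Part (a) handles small ranks. Part (b) allows a DCNN to run a parallel algorithm.

## 4 Analysis of the depth of DCNNs

We use the definitions of [1]. The function ReLU acts separately on real and imaginary parts.

**Definition 1 (Networks).** A *deep ReLU network* of width $n$ and depth $L$ is a composition of $L$ maps $x\mapsto\mathrm{ReLU}(W_ix+b_i)$ on $\mathbb C^n$. Its *total rank* is $\sum_i\operatorname{rank}W_i$. In a *DCNN*, every weight matrix is a DC matrix, and each layer has either ReLU or the identity as its activation.

A network with a zero weight matrix is constant, so we exclude that case.

**Theorem 1 (Square-root expressive power of DCNNs).** *Let $\mathcal N$ be a deep ReLU network of width $n$, with weight matrices of ranks $k_1,\dots,k_L\ge1$ and total rank $k$. Let $\mathcal X\subset\mathbb C^n$ be bounded and let $0<\epsilon<1$. Let $R\ge1$ bound the norm of the input of every layer when $x\in\mathcal X$, and put*
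$$\Gamma=\prod_{i=1}^L\max(1,\|W_i\|),\qquad \beta=\left\lceil\log\frac{2nLR\Gamma}{\epsilon}\right\rceil .$$
*There is a DCNN $\mathcal N'$ of width $n$, with ReLU in every layer, such that $\|\mathcal N(x)-\mathcal N'(x)\|<\epsilon$ for all $x\in\mathcal X$. Its depth is $\sum_i d_i$, where $d_i\le 2k_i+2$ for all $i$, and*
$$d_i\le C_0\sqrt{k_i\beta}\,\log^2n\qquad\text{whenever }k_i\le n/8.$$
*Here $C_0$ is an absolute constant. In particular, the depth is always at most $4k$. If every $k_i\le n/8$, it is at most*
$$\min\left\{4k,\ C_0\sqrt{Lk\beta}\,\log^2n\right\}.$$

The range $k_i\le n/8$ covers the layers for which a bound of $9k_i$ is informative, since $n$ DC matrices suffice for any matrix. Padding with zeros gives a statement for dense networks.

**Corollary 1.** *Whatever its ranks, $\mathcal N$ is approximated within $\epsilon$ on $\mathcal X$ by a DCNN of width $8n$ and depth $O(L\sqrt{n\beta}\,\log^2n)$, with inputs and outputs padded by zeros.*

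**Theorem 2 (Lower bounds).** *There is an absolute constant $c>0$ such that the following holds for $1\le k\le n$ and $0<\epsilon\le10^{-4}$. Approximation is uniform on the unit ball, and DCNNs have width $n$.*

*(a) Some ReLU layer with $\operatorname{rank}W\le k$ and $\|W\|\le1$ is approximated within $\epsilon$ only by DCNNs of depth at least*
$$c\,\min\left\{k,\sqrt{k\log(1/\epsilon)/\log n}\right\}.$$

*(b) If $\epsilon\le1/n$, some matrix of rank at most $k$ and norm at most 1 is not within $\epsilon$ of any product of fewer than $ck$ DC matrices.*

*(c) If $\epsilon\le10^{-5}/n$, some ReLU layer of rank $n$ with $\|W\|\le3/2$ is approximated within $\epsilon$ only by DCNNs of depth at least $cn$.*

**Consequences for expressivity.** By (a), Theorem 1 is optimal for one layer of rank at most $n/8$, up to a factor $O(\log^3 n)$. By (b), the non-linearities are essential. For example, when $k=\lfloor n/8\rfloor$ and $\epsilon=1/n$, a factorization needs $\Omega(n)$ factors, whereas a DCNN needs $O(\sqrt n\log^{5/2}n)$ layers. By (c), the square-root bound cannot extend to full rank at width $n$.

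## 5 How to multiply by a matrix in few layers

We pack many rows of the matrix into the digits of one row, apply this row to a rounded input, and unpack the result. Two obstacles arise.

First, continuous rounding fails on some inputs, and one failure can destroy every digit. We round differently for different packed rows and correct the failures with a code.

Second, the computation needs working space, although both input and output fill all $n$ coordinates. We create space using the kernel of the matrix. We give it back by temporarily hiding some outputs in the low-order digits of the others.

### Programs

Call the $n$ complex coordinates *registers*. A *step* applies $x\mapsto Px+b$, with $P$ a pair matrix, and then applies to each of the $2n$ real coordinates one of the functions $t$, $0$ or $t_+=\max(t,0)$. A *program* is a fixed sequence of steps. Lemma 6 converts each step into $O(\log n)$ layers. A register is *free* when it holds zero, and working registers are erased after use.

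In $O(1)$ steps we can erase registers, copy real or imaginary parts into free registers, or permute registers, since a permutation is a product of two involutions. A bounded-size real formula built from affine maps, maxima and minima takes $O(1)$ steps and registers. Programs on disjoint registers run in parallel. Sums and broadcasts over $m$ registers take $O(\log m)$ steps. Batcher's comparator network [16] sorts $m$ reals in $O(\log^2m)$ steps with $O(m)$ registers.

We use two further facts.

*Rank-one updates.* For a register $x$, a vector $y$ of other registers and a fixed vector $a$, the updates $y\leftarrow y+ax$ and $x\leftarrow x+a^Ty$ take $O(\log n)$ steps and need no free register. Indeed, a binary tree of $2\times2$ unitary matrices gives a matrix $T$ with $Ta=\alpha e_1$. Apply $T$ to $y$, add $\alpha x$ to the first entry, and apply $T^{-1}$. Transposing this product of pair matrices gives the second update.

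*Pivots.* A matrix of rank $r$ has $r$ *pivot rows* such that every row is a combination of them with coefficients of modulus at most 1. To see this, choose $r$ rows of maximal volume and apply Cramer's rule. The same holds for columns.

### Rounding and error correction

For $0<\gamma<1$ and $0\le\theta<1$, with $\{\cdot\}$ the fractional part, let
$$q_{\gamma,\theta}(x)=\lfloor x+\theta\rfloor+\gamma^{-1}\big(\{x+\theta\}-1+\gamma\big)_+ .$$
This function is continuous and satisfies $|q_{\gamma,\theta}(x)-x|\le1$. Its value is an integer unless $\{x+\theta\}>1-\gamma$. Put $\tau(x)=(\operatorname{dist}(x,\mathbb Z),\operatorname{dist}(x-\tfrac14,\mathbb Z))$.

**Lemma 1.** *Let $p\ge1$ be an integer. With $O(1)$ registers, one can compute:*

*(a) $\tau(x)$ from a real $x$ with $|x|\le2^p$, in $O(p)$ steps;*

*(b) $q_{\gamma,\theta}(x)$ from $(x,\tau(x))$, in $O(1)$ steps, uniformly in $\gamma$ and $\theta$;*

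*(c) the digits $e_{t-1},\dots,e_0$ of $\sum_{j<t}B^je_j$, one after another, in $O(p)$ steps each, when $B=2^p$ and the $e_j$ are integers with $|e_j|<B/2$.*

*Proof.* (a) Start from $z=|x|$ and set $z\leftarrow\min(z,2^j-z)$ for $j=p+1,\dots,0$. Each update leaves $z\in[0,2^{j-1}]$ and $z\equiv\pm x$ modulo 1. The result is $\operatorname{dist}(x,\mathbb Z)$. Treat $x-\frac14$ in the same way.

(b) The map $\tau$ is a piecewise affine bijection from $\mathbb R/\mathbb Z$ onto the boundary of a square centred at $(\frac14,\frac14)$. The function $q_{\gamma,\theta}(x)-x$ is 1-periodic with two breakpoints per period. It therefore defines a continuous function on this boundary with at most six affine pieces. Extend it to the plane by positive homogeneity about the centre. A continuous piecewise affine function on $\mathbb R^2$ is a maximum of minima of its affine pieces [17], which gives a formula of bounded size.

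(c) Add $(B/2)\sum_{j<t}B^j$, so that all digits lie in $[0,B)$. For an integer $0\le N<2^{r+1}$, the bit of weight $2^r$ is $\min(1,(N-2^r+1)_+)$. Remove the bits in decreasing order, reassemble each group of $p$ bits, and subtract $B/2$. ∎

**Lemma 2.** *There is an absolute integer $c_1$ with the following property. For every integer $a\ge1$ and $M=c_1a$, there are a matrix $E\in[-1,1]^{M\times a}$ and a program with $O(\log M)$ steps and $O(M)$ registers such that: if $z\in\mathbb R^M$, $\mu\in\mathbb R^a$ and $|z_v-(E\mu)_v|\le\eta$ for all but at most $a$ indices $v$, then on input $z$ the program returns $\mu$ with entrywise error at most $(2M)^6\eta$.*

*Proof.* Let $c_1$ be a large multiple of 50. Draw 25 independent uniform partitions of $[M]=\{1,\dots,M\}$ into blocks of size 50. Call the resulting $M/2$ blocks *checks*.

We claim that, with positive probability, every set $\Omega$ of size $u\le2a$ meets at least $23u$ checks. In each partition, place the elements of $\Omega$ one at a time. Given the past, a placement falls in a check already met with probability at most $50u/(M-u)\le100u/M$. Failure requires more than $2u$ such events among $25u$ placements. Since $u/M\le2/c_1$, the total failure probability is at most
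$$\sum_{u=1}^{2a}\Big(\frac{eM}u\Big)^u2^{25u}\Big(\frac{100u}M\Big)^{2u}\le\sum_{u\ge1}3^{-u}<1$$
for large $c_1$. Fix partitions with this property.

The vectors that sum to zero on every check form a space of dimension at least $M/2\ge a$. Take an $M\times a$ matrix of rank $a$ with columns in this space, and let $E$ express its rows in terms of pivot rows. Then $E$ has the same column space, has entries in $[-1,1]$, and contains the $a\times a$ identity matrix. It thus suffices to recover $E\mu$.

In one round, replace all the $z_v$ simultaneously by
$$\operatorname*{median}_{\text{checks }\sigma\ni v}\Big(-\sum_{v'\in\sigma\setminus\{v\}}z_{v'}\Big).$$
Each value is read a bounded number of times, so a round takes $O(1)$ steps and $O(M)$ registers. Suppose that the errors are at most $\eta$ outside a set $F$ with $|F|\le a$. Let $F'$ consist of those $v$ that have at least 13 checks meeting $F\setminus\{v\}$. After the round, the errors outside $F'$ are at most $49\eta$.

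We have $|F'|\le|F|/2$. Otherwise $F\ne\emptyset$, and we can choose $F''\subset F'$ of size $\lceil|F|/2\rceil$. The set $\Omega=F\cup F''$ has size at most $\min(2a,3|F''|)$. At least $13|F''|$ of its $25|\Omega|$ incidences lie in checks containing two or more of its elements. Hence it meets at most $25|\Omega|-13|F''|/2<23|\Omega|$ checks, a contradiction.

After $\lceil\log M\rceil$ rounds the exceptional set is empty, and the errors are at most $49^{\lceil\log M\rceil}\eta\le(2M)^6\eta$. ∎

### Multiplication with working space

For the rest of this section, $\beta\ge\log n$ is an integer, and
$$c_0\beta\le k\le n/8,\qquad s=\lceil\sqrt{k\beta}\,\rceil .$$
Thus $\beta\le s$ and $k\beta\le s^2$. The absolute constant $c_0$ is chosen last, to make $s/k$ small enough.

Let $\lambda\ge1$ be a fixed integer. A map is computed *at precision $\lambda$* if, for all inputs with entries of modulus at most $2^{\lambda\beta}$, every output entry has error at most $2^{-\lambda\beta}$. Constants in step counts and in exponents $O(\beta)$ may depend on $\lambda$. Constants in register counts do not.

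**Lemma 3 (Multiplication).** *There is an absolute integer $c_2$ such that the following holds. Let $x$ and $y$ occupy disjoint sets of registers $X$ and $Y$, with $|Y|\le16k$, and suppose that $w\ge c_2s$ other registers are free. If the entries of $V$ have modulus at most $2^{\lambda\beta}$, then $y\leftarrow y+Vx$ can be computed at precision $\lambda$ in $O((1+|X|/w)s)$ steps. No bound on $y$ is needed, and all registers outside $Y$ end unchanged.*

*Proof.* Separate real and imaginary parts, and cut the input into blocks of $s$ reals, padding with zeros. First consider one block $x_1,\dots,x_s$. Cut the corresponding real matrix into $t=\lceil32k/s\rceil$ slices $V_0,\dots,V_{t-1}\in\mathbb R^{s\times s}$, again padding with zeros.

Take $E$ from Lemma 2 with $a=s$, so $M=c_1s$. For a scale $\Lambda=2^{O(\beta)}$ fixed below, let $G_j$ be $\Lambda EV_j$ rounded entrywise to integers. For $v\in[M]$, put
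$$q_v=q_{1/M,\,(v-1)/M},\qquad e_{jv}=\sum_{i=1}^s(G_j)_{vi}\,q_v(\Lambda x_i).$$
Then
$$|\Lambda^{-2}e_{jv}-(EV_jx)_v|\le3s^22^{\lambda\beta}/\Lambda. \tag{1}$$
For each $i$, the number $q_v(\Lambda x_i)$ is non-integral for at most one $v$. Hence, for all but at most $s$ indices $v$, all the $e_{jv}$ are integers.

Choose a power of two $B=2^{O(\beta)}$ such that $|e_{jv}|<B/2$ for all admissible inputs. The program computes
$$N_v=\sum_{i=1}^s\Big(\sum_{j<t}B^j(G_j)_{vi}\Big)q_v(\Lambda x_i)=\sum_{j<t}B^je_{jv},\qquad v\in[M].$$
To do so, it first computes the triples $(\Lambda x_i,\tau(\Lambda x_i))$ in parallel, in $O(\beta)$ steps. It then passes them around a ring of $M$ cells of $O(1)$ registers each. When cell $v$ receives triple $i$, it evaluates $q_v(\Lambda x_i)$ by Lemma 1(b), multiplies by the constant in parentheses, and adds the result to $N_v$. A full turn takes $O(s)$ steps.

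For $j=t-1,\dots,0$, extract the next digit from every $N_v$, divide by $\Lambda^2$, and apply Lemma 2. At most $s$ of the extracted values differ from $e_{jv}$, and Lemma 2 allows these to be arbitrary. By (1), we obtain $V_jx$ with error at most $3(2M)^6s^22^{\lambda\beta}/\Lambda$. Choose $\Lambda$ to make this at most $2^{-\lambda\beta}/(4n)$. Add the slice to $y$ and erase it.

One block uses at most $c_2s$ registers, for an absolute $c_2$. Run $\lfloor w/(c_2s)\rfloor$ blocks in parallel, summing their slices in $O(\log n)$ steps before each addition to $y$. One such pass takes $O(s+t\beta)=O(s)$ steps, and $O(1+|X|/w)$ passes suffice. There are at most $2n$ blocks, so the total error is as claimed. ∎

### Creating and releasing working space

**Lemma 4 (Compression).** *Let $(y,x)$ occupy at most $16k$ registers, and let $V$ have entries of modulus at most 1. The map $(y,x)\mapsto(y+Vx,0)$ can be computed at precision $\lambda$ in $O(s\log n)$ steps, using no other register.*

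*Proof.* Process the first $c_2s$ entries of $x$, or all of them if there are fewer, by rank-one updates, and erase them. This takes $O(s\log n)$ steps. Whenever $w\ge c_2s$ registers are free, process $w$ further entries, or all remaining ones, by Lemma 3 at precision $\lambda+1$, and erase them. Each call takes $O(s)$ steps, and each call but the last doubles $w$. The errors of the calls add, and there are at most $n\le2^\beta$ of them. ∎

This argument cannot simply be reversed. The last outputs depend on $k$ inputs, and Lemma 3 is slow when there are many more inputs than free registers. We therefore compute these outputs early and store them.

**Lemma 5 (Expansion).** *Let $8k\le h\le16k$, and let $U\in\mathbb C^{h\times k}$ have entries of modulus at most 1. On $h$ registers, the map $(u,0)\mapsto Uu$ can be computed at precision $\lambda$ in $O(s\log n)$ steps.*

*Proof.* **Layout.** Index the registers by the rows of $U$. Choose a set $Z$ of $2k$ registers that avoids a set of pivot rows. The others form a set $Y$ of $K\in[6k,14k]$ *carriers*.

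Let $c_3\ge4c_1$ be an absolute integer fixed below. Partition $Z$ into $Z_0,\dots,Z_J$ by taking $|Z_0|=c_3s$ and, until $Z$ is exhausted,
$$w_j=|Z_0|+\dots+|Z_{j-1}|,\qquad a_j=\lfloor w_j/c_3\rfloor,\qquad |Z_j|=\min(a_j,2k-w_j).$$
The $w_j$ grow by a factor at least $1+1/(2c_3)$, so
$$s\le a_j\le2k/c_3,\qquad J=O(\log n),\qquad \sum_{j=1}^J1/a_j=O(1/s). \tag{2}$$
For $j\ge1$, let $\mu_j\in\mathbb R^{2a_j}$ list the real and imaginary parts of $Uu$ on $Z_j$, padded with zeros. Take $E_j$ from Lemma 2 with $a=2a_j$. The $M_j=2c_1a_j\le k$ entries of $E_j\mu_j$ are the *symbols of stage $j$*.

**Assigning symbols to carriers.** Put $d=288c_1$ and $T_j=\lfloor K/M_j\rfloor$. A family of $d$ injections $[M_j]\times[T_j]\to Y$ places $dT_j$ copies of each symbol on carriers. We can choose it so that:

> $(*)$ If $Y'\subset Y$ and $|Y'|\le5K/12$, then fewer than $2a_j$ symbols of stage $j$ have half or more of their copies in $Y'$.

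To prove this, draw the injections independently and uniformly. Fix $Y'$ and a set of $2a_j$ symbols. These symbols have $N=dM_jT_j/c_1\ge144K$ copies, whose positions form $d$ independent samples without replacement. The moment generating function of a sum sampled without replacement is at most that of the sum sampled with replacement [18, Theorem 4]. Hoeffding's bound therefore applies: at least half of the copies lie in $Y'$ with probability at most $e^{-2N/12^2}\le e^{-2K}$. There are at most $4^K<e^{2K}$ choices of the two sets, which proves $(*)$.

Give each carrier $H=dJ$ slots, one for each injection of each stage. For $1\le r\le H$, let $\ell_{ir}(u)$ be the symbol in slot $r$ of carrier $i$, or zero if the slot is empty. Put $\ell_{i0}(u)=\Re(Uu)_i$. Each $\ell_{ir}$ is a real linear form in the $2k$ real coordinates of $u$, and the absolute values of its coefficients sum to at most $n^2$.

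**Choosing the shifts.** Let $\Lambda=2^{(\lambda+7)\beta}$. Given $\gamma$ and shifts $\theta_i$, call carrier $i$ *spoiled at $u$* if
$$\operatorname{dist}(\Lambda\ell_{ir}(u)+\theta_i,\mathbb Z)\le2\gamma\quad\text{for some }0\le r\le H.$$
We choose these parameters so that at most $5k/2\le5K/12$ carriers are spoiled at any admissible $u$.

Cover $[-2^{\lambda\beta},2^{\lambda\beta}]^{2k}$ by a net of radius $\gamma/(\Lambda n^2)$ in the maximum norm. It has at most $(Q/\gamma)^{2k}$ points, where $Q=2^{O(\beta)}$ does not depend on $\gamma$. A carrier spoiled at $u$ satisfies the same condition with $3\gamma$ at the nearest net point. For independent uniform $\theta_i\in[0,1)$ and a fixed net point, these events are independent over $i$, and each has probability at most $6(H+1)\gamma$. The failure probability is thus at most
$$(Q/\gamma)^{2k}\,2^{14k}\big(6(H+1)\gamma\big)^{5k/2}=\Big(2^{14}Q^2(6H+6)^{5/2}\gamma^{1/2}\Big)^k .$$
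This is less than 1 for a suitable $\gamma=2^{-O(\beta)}$. Fix successful shifts.

**Writing.** Move $u$ into $Z$. The carriers and $k$ registers of $Z$ are now free. For each $r=0,\dots,H$, compute approximations $\tilde\ell_{ir}$ of $\ell_{ir}(u)$ within $\gamma/\Lambda$. Lemma 3 does this at a larger constant precision, because a real linear form is the real part of a complex one. Then compute $e_{ir}=q_{\gamma,\theta_i}(\Lambda\tilde\ell_{ir})$ and add $\Lambda^{-1}B^{-r}e_{ir}$ to carrier $i$. Here $B=2^{O(\beta)}$ is a power of two with $|e_{ir}|<B/2$ for all admissible inputs.

For each $r$, handle the carriers in $O(1)$ chunks, small enough that half of the free registers of $Z$ can hold and round one chunk. The other half serves as working space for Lemma 3. The total is $O((H+1)s)=O(s\log n)$ steps. In the same way, without rounding, write $\Im(Uu)_i$ into the imaginary part of carrier $i$ within $1/\Lambda$. Then erase $u$.

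The real part of carrier $i$ is now
$$\Lambda^{-1}\sum_{r=0}^HB^{-r}e_{ir}. \tag{3}$$
Since $|\sum_{r\ge1}B^{-r}e_{ir}|\le1$, every carrier, spoiled or not, is within $4/\Lambda$ of its required output. If the carrier is not spoiled, all its $e_{ir}$ are integers. In that case Lemma 1(c), applied to $\Lambda B^H$ times (3), recovers the symbol in any given slot within $2/\Lambda$. This takes $O(H\beta)$ steps and $O(1)$ registers.

**Reading.** Fill $Z_J,Z_{J-1},\dots,Z_1$ in this order, without changing the carriers. At stage $j$, the $w_j\ge c_3a_j$ registers of $Z_0\cup\dots\cup Z_{j-1}$ are free.

Process the symbols in batches of $\lceil a_j/T_j\rceil$. There are at most $2c_1T_j=O(k/a_j)$ batches. Since $T_j\le7k/a_j\le7s\le7a_j$, a batch has at most $8da_j$ copies. Each carrier holds at most $d$ of them, so they can all be read in parallel. Sort the readings of each symbol, keep a median, and erase the rest.

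By $(*)$, all but at most $2a_j$ of the $M_j$ medians are within $2/\Lambda$ of the correct symbols. Lemma 2 then returns $\mu_j$ within $2n^6/\Lambda$, and we write it into $Z_j$. The stage uses $O(a_j)$ working registers, with a constant that does not depend on $c_3$. We fix $c_3$ larger than this constant. By (2), the number of steps over all stages is
$$\sum_{j=1}^JO\Big(\frac k{a_j}\,(H\beta+\log^2n)\Big)=O\Big(\frac{k\beta\log n}s\Big)=O(s\log n).$$

Finally, each output in $Z_0$ is a combination of the pivot outputs, which lie in $Y$, with coefficients of modulus at most 1. Compute these $c_3s$ outputs by rank-one updates. This takes $O(s\log n)$ steps and has error at most $4k/\Lambda$. Every output now has error at most $n^7/\Lambda\le2^{-\lambda\beta}$. ∎

### The full product

**Proposition 2.** *Let $A\in\mathbb C^{n\times n}$ have rank $k$ and $\|A\|\le2^\beta$. Some program $F$ on $n$ registers, with $O(\sqrt{k\beta}\log n)$ steps, satisfies $\|F(x)-Ax\|\le2^{-\beta}$ whenever $\|x\|\le2^\beta$.*

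*Proof.* Write $A=UA'$, where $A'$ consists of $k$ pivot rows and $U$ has entries of modulus at most 1. Partition the registers into groups $g$ of sizes between $8k$ and $16k$. Let $A'_g$ be the columns of $A'$ and $U_g$ the rows of $U$ indexed by $g$. Up to reordering, $A'_g=G_g[\,I\ \ V_g\,]$, where $G_g$ consists of at most $k$ pivot columns and $V_g$ has entries of modulus at most 1.

Perform the following operations in all groups simultaneously, at precision 10.

1. Replace $x_g$ by $u_g=[\,I\ \ V_g\,]x_g$, using Lemma 4. At least $7k$ registers of the group become free.
2. Compute $G_gu_g$ in $k$ free registers by Lemma 3, and erase $u_g$.
3. Sum over the groups to obtain $u=A'x$. Give each group a copy of $u$, and erase everything else.
4. Replace $u$ by $U_gu$, using Lemma 5.

This takes $O(s\log n)$ steps, and all inputs to the lemmas have entries of modulus at most $2^{3\beta}$. Put $\eta=2^{-10\beta}$. The entrywise errors after the four operations are at most $\eta$, $2k2^\beta\eta$, $2^{2\beta}\eta$ and $2^{3\beta}\eta$. The Euclidean error is at most $2^{4\beta}\eta\le2^{-\beta}$. ∎

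## 6 Conclusion

At polynomial accuracy, the depth that a DCNN needs for a layer of rank at most $n/8$ is the square root of the rank, up to logarithmic factors. This holds for every width, without additional neurons and without exceptional inputs.

The result concerns expressivity in exact arithmetic. Its constants are large, and its weights have large magnitude and many digits, so it does not reduce the number of bits needed to store a model. We leave open the exact power of $\log n$, the necessity of the factor $\sqrt L$, and the optimal depth at width $n$ for ranks between $n/8$ and $n$.

# Supplemental Material

## A Notations and cited results

We write $e_j$ for the standard basis vectors and $S$ for the cyclic shift, $(Sx)_j=x_{j-1}$. A continuous map $F:\mathbb C^n\to\mathbb C^n$ is *$m$-realizable* if, on every compact set, it is a uniform limit of maps $x\mapsto\mathcal M(x)+v$. Here $v$ is a constant vector, and $\mathcal M$ is a DCNN of width $n$ and depth $m$ with ReLU in every layer.

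The lower bounds use two published results.

- Warren's bound, in the form given in [19]: $q\ge p$ real polynomials of degree at most $d$ in $p$ variables have at most $(8edq/p)^p$ sign patterns in $\{-1,0,1\}^q$. By repeating polynomials, the bound $(22dq)^p$ holds for all $q\ge1$.
- A real $n\times k$ standard Gaussian matrix $G$ satisfies $\mathbb E\|G\|\le\sqrt n+\sqrt k$ [20].

## B Proofs of Section 3

*Proof (Proposition 1).* (a) Let $a$ be a vector with $a_j=0$, and let $C$ be the circulant matrix whose $j$-th row is $a^T$. Let $\Delta$ be the identity matrix with its $j$-th diagonal entry replaced by $1/t$. Then
$$\Delta(I+tC)\Delta^{-1}\longrightarrow I+e_ja^T\qquad(t\to0).$$
Transposition gives a similar limit for $I+ae_j^T$.

Write the given matrix as $UV$, with inner dimension $k$. Since $\mathcal P_{2k+1}$ is closed, we may perturb $U$ and $V$ so that the first $k$ leading principal minors of $UV$ are nonzero. After $k$ steps of Gaussian elimination on rows and columns, the Schur complement vanishes because the rank is $k$. Hence $UV$ is a product of $k$ matrices $I+ae_j^T$, one diagonal matrix, and $k$ matrices $I+e_ja^T$. Substitute the limits above and merge adjacent diagonal factors. This leaves $2k$ circulant factors, hence $2k+1$ DC matrices.

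(b) Index the coordinates from 0. A pair matrix has *span $d$* if all its pairs have the form $\{i,i+d\}$. We first show that such a matrix lies in $\mathcal P_3$.

After a small perturbation, elimination in each $2\times2$ block writes the matrix as $(I+GS^d)D(I+G'S^{-d})$. Here $D$, $G$ and $G'$ are diagonal, $G$ is supported on the larger indices of the pairs, and $G'$ on the smaller ones.

The orbits of $j\mapsto j+d$ modulo $n$ have a common length $\ell$. The diagonal of $G$ has a zero in each orbit, because the two indices of a pair share an orbit. Reserve one zero per orbit, and perturb all other diagonal entries to be nonzero. For a small $t\ne0$, replace the reserved zeros so that the product along each orbit is $t^\ell$. These new entries tend to zero with $t$. The equations $\delta_j/\delta_{j-d}=G_{jj}/t$ are now solvable, and $\Delta=\operatorname{diag}(\delta_j)$ gives
$$I+GS^d=\Delta(I+tS^d)\Delta^{-1}.$$
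This similarity is used in [2] for $d=1$. Treating $G'$ in the same way gives membership in $\mathcal P_3$.

Next we show, by induction on $r$, that any permutation of $n\le2^r$ items is a product of $2r$ layers of disjoint swaps, of spans $1,2,\dots,2^{r-1},2^{r-1},\dots,2,1$. The case $r=0$ is trivial. Group the positions into cells $\{2j,2j+1\}$, with a final singleton if $n$ is odd. Form a bipartite multigraph by joining the source cell of each item to its target cell. Its components are even cycles and, if $n$ is odd, one path of odd length between the two singletons.

Colour the edges alternately "even" and "odd", with "even" at both ends of the path. The first layer moves each item, within its cell, to the position whose parity is its colour. By induction, the even positions and the odd positions are then routed in parallel to their target cells. The last layer orders each target cell.

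Every pair matrix is conjugate, by a permutation, to one of span 1. It therefore lies in $\mathcal P_m$ with $m=3(4\lceil\log n\rceil+1)$. ∎

## C Proofs of Section 4

**Lemma 6.** *Every affine map with linear part in $\mathcal P_m$ is $m$-realizable, and every program with $T$ steps is $O(T\log n)$-realizable. If $F$ is $m$-realizable, then on compact sets $\mathrm{ReLU}(F+b)$ is a uniform limit of DCNNs of depth $m+1$ with ReLU in every layer.*

*Proof.* If $F$ is $m$-realizable and $F'$ is $m'$-realizable, then $F'\circ F$ is $(m+m')$-realizable. Indeed, approximate $F'$ on a compact neighbourhood of the image under $F$ of the given compact set, and use uniform continuity. The constant vector of the first approximation is absorbed into the next bias.

Let $\omega$ be a vector with sufficiently large real and imaginary parts. On a compact set,
$$DCx+b=\mathrm{ReLU}(DCx+b+\omega)-\omega,$$
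which is the device used in [1]. Composing and taking limits proves the first claim.

One layer with identity weight matrix realizes any choice of $t$, $0$ or $t_+$ on the real coordinates. The respective biases are large positive (and then subtracted), large negative, and zero. Together with Proposition 1(b), this proves the second claim.

For the last claim, append to $\mathcal M$ a layer with identity weight matrix and bias $v+b$. ∎

*Proof (Theorem 1).* We have $\beta\ge\log n$, $\|W_i\|\le2^\beta$ and $R+1\le2^\beta$. We approximate layer $i$ within $2^{1-\beta}$ on the ball of radius $R+1$.

Proposition 1(a) and Lemma 6 do this at depth $2k_i+2$, which is $O(\sqrt{k_i\beta})$ if $k_i<c_0\beta$. If $c_0\beta\le k_i\le n/8$, Proposition 2 and Lemma 6 do it at depth $O(\sqrt{k_i\beta}\log^2n)$, since ReLU is 1-Lipschitz. Choose the shallower available network for each layer, and compose.

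Let $\delta_i$ be the uniform error on $\mathcal X$ after $i$ layers, with $\delta_0=0$. As long as $\delta_{i-1}\le1$, the next input lies in the ball of radius $R+1$, so
$$\delta_i\le\|W_i\|\delta_{i-1}+2^{1-\beta}.$$
By induction, $\delta_i\le L\Gamma2^{1-\beta}\le\epsilon/2$ for all $i$. The final bounds follow from $2k+2L\le4k$ and $\sum_i\sqrt{k_i}\le\sqrt{Lk}$. ∎

*Proof (Corollary 1).* Pad all weights and biases with zeros to width $8n$. Every rank is then at most one eighth of the width, and $\beta$ increases by 3. Apply Theorem 1. ∎

*Proof (Theorem 2).* Let $\mathcal B$ be the operator-norm unit ball of $\mathbb R^{n\times k}$. A standard Gaussian matrix lies in $4\sqrt n\,\mathcal B$ with probability at least $1/2$, and its density is at most $(2\pi)^{-nk/2}\le1/2$. Hence $\operatorname{vol}\mathcal B\ge(4\sqrt n)^{-nk}$.

The *pattern* of a matrix $F\in[-2,2]^{n\times k}$ is obtained by rounding its entries down to multiples of $\epsilon/\sqrt n$. Suppose that a family of such matrices approximates every $W\in\mathcal B$ within $\epsilon$ in each column. Then every $W\in\mathcal B$ is within $2\epsilon$ of one of their patterns in each column. A ball of radius $2\epsilon$ in $\mathbb R^n$ has volume at most $(10\epsilon/\sqrt n)^n$. Therefore
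$$\#\{\text{patterns}\}\ge(40\epsilon)^{-nk}\ge\epsilon^{-nk/2}. \tag{4}$$
Below, matrices of $\mathcal B$ are padded with zero columns to size $n\times n$. All entries of the bias $b$ have real and imaginary parts equal to 2.

(a) Suppose that every layer $\mathrm{ReLU}(Wx+b)$ with $W\in\mathcal B$ is approximated at depth at most $m$. We may assume $m\le k$ and, by adding identity layers, that the depth is exactly $m$. On the unit ball the target equals $Wx+b$. So (4) applies to the matrices with columns $\Re(\mathcal N'(e_j)-b)$, $j\le k$.

We count their patterns layer by layer, as in [5]. There are $p=6nm$ real parameters and $2^m$ choices of activations. Once the earlier signs are fixed, the $2nk$ real pre-activations of a layer at $e_1,\dots,e_k$ are polynomials of degree at most $2m$ in the parameters. They have at most $(88n^3)^p$ sign patterns.

When all signs are fixed, the outputs are also such polynomials. Their pattern is determined by comparing each of $nk$ outputs with at most $5\sqrt n/\epsilon$ thresholds, which gives at most $(220n^4/\epsilon)^p$ possibilities. By (4),
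$$\frac{nk}2\log\frac1\epsilon\le6nm\log\frac1\epsilon+O(nm^2\log n).$$
Either $m\ge k/24$, or $m^2=\Omega(k\log(1/\epsilon)/\log n)$.

(b) Suppose that products of $m\le k$ DC matrices approximate every $W\in\mathcal B$ within $\epsilon$. The real parts of their entries are fixed polynomials of degree $2m$ in the parameters, so only the threshold count is needed. By (4),
$$\frac{nk}2\log\frac1\epsilon\le6nm\log\frac{220n^4}\epsilon .$$
For $\epsilon\le1/n$, this gives $m=\Omega(k)$.

(c) Take $k=n$ and $W=I+W'/2$ with $W'\in\mathcal B$. All singular values of $W$ lie in $[\frac12,\frac32]$, and the target equals $Wx+b$ on the unit ball. Let $\mathcal N'$ approximate it at depth $m\le n$. Two points of the ball at distance $5\epsilon$ have target values more than $2\epsilon$ apart, so $\mathcal N'$ takes different values at them.

We prove by induction that, on the ball of radius $1-5j\epsilon$, the activations of the first $j$ layers act as the identity and the weight matrices of these layers are invertible. Suppose this holds for some $j<m$. If the next weight matrix were singular, $\mathcal N'$ would be constant on a segment of length $5\epsilon$ starting at the origin, which is impossible. The next pre-activation is therefore an invertible affine function of $x$ on this ball.

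Suppose that the next activation is ReLU, and that one real coordinate of its argument is negative at a point of norm at most $1-5(j+1)\epsilon$. Move the point by $5\epsilon$ in the direction that decreases this coordinate and fixes the other $2n-1$. The output does not change, a contradiction. This completes the induction.

Thus $\mathcal N'(x)=Px+v$ on the ball of radius $1/2$, where $P$ is a product of $m$ DC matrices. Comparing opposite points gives $\|P-W\|\le2\epsilon$. Hence $2\Re(P-I)$ approximates $W'$ within $4\epsilon$ in each column. If this is possible for every $W'\in\mathcal B$, the count in (b), with $4\epsilon$ in place of $\epsilon$, gives $m=\Omega(n)$. ∎
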